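# Consistent Variable Selection in Stratified Mixture Cure Models with Small Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional logistic regression and the stratified Cox model remove stratum effects exactly, using only two subjects per stratum. We determine what remains of this property in the logistic/Cox mixture cure model, where cure status is hidden. Each stratum has its own logistic intercept and its own unspecified baseline hazard, and follow-up need not be sufficient. We construct explicit rank-based estimating equations from which both nuisance parameters cancel.

Suppose that the number of covariates is fixed, that they vary enough within strata, and that at least one acts on the latency. Suppose also that the end of follow-up is recorded for every subject or is common to the stratum. Then, under standard regularity conditions, hazard ratios are $\sqrt n$-estimable from strata of four and cure odds ratios from strata of five. Adaptive LASSO and SCAD versions of the estimators have the oracle property. The same holds for identically distributed strata under independent random censoring with one unknown law.

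When the baselines need not be identically distributed, neither number can be lowered: in a two-arm design, smaller strata admit no consistent estimator. In that design, if the censoring law may also depend on both stratum and arm, and censoring times are unrecorded after failure, then no fixed stratum size permits consistent estimation or selection.

**Key Words:** Mixture cure model, Stratification, Incidental parameters, Insufficient follow-up, Variable selection, Oracle property.

## 1. Introduction

Mixture cure models describe populations in which some subjects never fail. The usual specification has a logistic regression for the incidence, which is the probability of being uncured, and a Cox regression for the latency, which is the failure time of an uncured subject (Kuk and Chen, 1992; Sy and Taylor, 2000; Peng and Dear, 2000). Identifiability was studied by Li *and others* (2001) and Hanin and Huang (2014), and likelihood theory by Fang *and others* (2005) and Lu (2008). The model can separate covariates that change the chance of cure from those that change only the timing of failure. Liu *and others* (2012) proposed penalized likelihood for this task, and Zhu and Shao (n.d.) studied its oracle properties.

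Zhu and Shao locate the difficulty in the baseline hazard. With known cure status the problem would split into two familiar regressions. With hidden status, the baseline enters the imputation of who is cured and no longer drops out. They close by suggesting that their analysis extends to a stratified Cox latency. With a few large strata one can hope to estimate every baseline. For families, litters, matched sets and small centres one cannot, because the number of baselines grows with the sample (Neyman and Scott, 1948).

Without a hidden cure status, this incidental parameter problem has exact solutions. Conditioning removes stratum intercepts from logistic regression (Rasch, 1960; Andersen, 1970). Partial likelihood removes stratum baselines from Cox regression (Holt and Prentice, 1974; Ridder and Tunalı, 1999). Clustered cure data have instead been analyzed with random effects (Peng and Taylor, 2011) or marginal models (Peng *and others*, 2007), which keep a baseline shared by all clusters. The marginal rank likelihood of Kuk and Chen (1992) was designed for one large sample. To our knowledge, it has not been known whether stratum-specific baselines can be removed from a cure model at all.

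We show that they can, together with stratum-specific intercepts, and we find the price. Assume recorded follow-up limits, fixed dimension, and a nondegenerate design with a nonzero latency effect. Then the order of four failures determines the hazard ratios through linear equations, with no model for the incidence. With five subjects, three can be used to undo the censoring of the cure status of the other two, which restores the conditional logistic equation. This gives $\sqrt n$-consistent estimation and oracle selection (Theorems 1 and 2). Two-arm designs show that four and five cannot be reduced when strata may have unrelated time scales. They also show that under general unrecorded censoring no fixed size is enough (Theorem 3).

Searching for equations free of incidental parameters is the idea of functional differencing (Bonhomme, 2012; Honoré and Weidner, 2021). Here the incidental parameter is an entire function. Our criterion follows Bierens (1982) and Domínguez and Lobato (2004), and the penalty arguments follow Fan and Li (2001) and Zou (2006). The lower bounds combine a convexity argument in the spirit of Chamberlain (2010) with a lemma of Gravin *and others* (2023).

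Section 2 gives the model and the estimators, and Section 3 the theory. Section 4 works out a two-arm example exactly, and Section 5 discusses limitations. The lemmas are proved in Section 6.

## 2. Consistent Variable Selection via Penalized Estimating Equations

We observe $n$ independent strata of $m$ subjects, with $m$ fixed and $n\to\infty$. The stratum index $s$ is dropped where possible. Subject $i$ has covariates $x_i\in\mathbb R^q$ and $z_i\in\mathbb R^p$, a failure time $T_i\le\infty$ and a follow-up limit $C_i$. Let $W$ collect all covariates of the stratum.

The stratum has an intercept $\alpha\in\mathbb R$ and a continuous cumulative baseline hazard $\Lambda$ with $\Lambda(0)=0$. Given $\mathcal F=\sigma(W,\alpha,\Lambda,C_1,\dots,C_m)$, the failure times are independent and

$$P(T_i>t\mid\mathcal F)=1-\pi_i+\pi_i e^{-\theta_i\Lambda(t)},\qquad \operatorname{logit}\pi_i=\alpha+\gamma_0^{\rm T}z_i,\qquad \theta_i=e^{\beta_0^{\rm T}x_i}. \tag{1}$$

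The parameter is $\psi=(\beta,\gamma)$, with true value $\psi_0$.

The numbers $c_i=\Lambda(C_i)$ measure follow-up on the hazard scale. We assume that $0<c_i<\infty$ and that $(W,\alpha,c_1,\dots,c_m)$ has the same unknown law in every stratum. The nuisance quantities may depend on each other and on the covariates, and the $c_i$ may be small. The functions $\Lambda_s$ need not be identically distributed, so each stratum may run on its own time scale.

We distinguish two observation schemes. Both include $W$.

- **(R) Recorded limits.** We observe $C_i$, and we observe $T_i$ if $T_i\le C_i$. This is the case when a study has a fixed closing date.
- **(U) Unrecorded limits.** We observe only $\min(T_i,C_i)$ and $\mathbb I(T_i\le C_i)$.

Our statistics can be computed under (R). They can also be computed under (U) if the limit is common to the stratum.

For a word $\sigma=\sigma_1\cdots\sigma_k$ of distinct subjects, put

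$$I_\sigma(t)=\mathbb I(T_{\sigma_1}<\dots<T_{\sigma_k}\le t).$$

For a candidate $\beta$, write $\vartheta_i=e^{\beta^{\rm T}x_i}$. In each statistic below, $C$ is the smallest limit among the subjects involved, and $c=\Lambda(C)$.

**The latency statistic.** For four subjects, labelled $1,\dots,4$, define

$$U_{1234}(\vartheta)=\big\{(\vartheta_2+\vartheta_3)I_{1234}-(\vartheta_1+\vartheta_3)I_{2134}-(\vartheta_2+\vartheta_4)I_{1243}+(\vartheta_1+\vartheta_4)I_{2143}\big\}(C). \tag{2}$$

Each order is weighted by the hazards of its two middle subjects.

**The incidence statistic.** For three subjects, define the processes

$$\begin{aligned}
J_0&=I_{123}-I_{213}-I_{312}+I_{321},\\
J_1&=\vartheta_3(I_{213}-I_{123})+\vartheta_1(I_{213}-I_{321})+\vartheta_2(I_{312}-I_{123}),\\
J_2&=\vartheta_3(\vartheta_3+2\vartheta_2)I_{123}-\vartheta_3(\vartheta_3+2\vartheta_1)I_{213}\\
&\quad+(\vartheta_1+\vartheta_2)(\vartheta_1I_{321}-\vartheta_2I_{312})+\vartheta_3(\vartheta_2I_{132}-\vartheta_1I_{231}).
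\end{aligned}$$

For a further subject $j$, define

$$\mathcal K_j(J,\tilde J)(t)=\int_0^t I_j\,dJ+\vartheta_j^{-1}\int_0^t\tilde J\,dI_j. \tag{3}$$

Put $H_j=\mathcal K_j(J_0,J_1)$ for $j=4,5$, and $H_{45}=\mathcal K_5\{H_4,\mathcal K_4(J_1,J_2)\}$. Finally, let

$$V_{12345}(\psi)=e^{\gamma^{\rm T}z_5}(H_4-H_{45})(C)-e^{\gamma^{\rm T}z_4}(H_5-H_{45})(C). \tag{4}$$

Both (2) and (4) are finite linear combinations of the indicators $I_\sigma(C)$.

**The estimator.** Let $\rho_s(\psi)$ stack the statistics $U$ over all ordered quadruples of stratum $s$ and the statistics $V$ over all ordered quintuples. If only $\beta$ is wanted, we stack only the $U$'s and read $\psi=\beta$. With $k(w,w')=\exp(-\|w-w'\|^2/2)$, define

$$Q_n(\psi)=\frac1{n^2}\sum_{s,s'=1}^n k(W_s,W_{s'})\,\rho_s(\psi)^{\rm T}\rho_{s'}(\psi),\qquad P_n(\psi)=\sum_jp_{nj}(|\psi_j|). \tag{5}$$

The penalties $p_{nj}$ are continuous, nonnegative and zero at zero, and they may depend on the data. Let $\hat\psi$ be a global minimizer of $Q_n+P_n$ over a parameter set $\Theta$, and let $\tilde\psi$ be a global minimizer of $Q_n$.

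## 3. Asymptotic Optimal Properties

We begin with three exact results. Let $\eta_i$ be independent exponential variables with rates $\theta_i$, and put $F_\sigma(v)=P(\eta_{\sigma_1}<\dots<\eta_{\sigma_k}\le v)$. By (1),

$$E\{I_\sigma(t)\mid\mathcal F\}=F_\sigma\{\Lambda(t)\}\prod_{i\in\sigma}\pi_i. \tag{6}$$

For a set or word $A$, write $\theta_A=\sum_{i\in A}\theta_i$ and $R_A=(\zeta+\theta_A)^{-1}$. A star denotes the Laplace transform in the variable $\zeta$.

**Lemma 1.** For every word $\sigma$ of length $k$,

$$F_\sigma^*=\theta_{\sigma_1}\cdots\theta_{\sigma_k}\,R_\emptyset\prod_{l=1}^kR_{\sigma_l\cdots\sigma_k}. \tag{7}$$

If $\sigma=\upsilon\,ij\,\omega$ and $\tau=\upsilon\,ji\,\omega$ differ by an exchange of neighbours, then

$$F_\sigma'-F_\tau'=(\theta_i+\theta_\omega)F_\tau-(\theta_j+\theta_\omega)F_\sigma. \tag{8}$$

Identity (8) drives the construction. It shows that certain derivatives on the unknown hazard scale have observable unbiased estimates.

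**Lemma 2.** We have $E\{U_{1234}(\theta)\mid\mathcal F\}=0$. Conversely, suppose that no three of $\theta_1,\dots,\theta_4$ coincide, and let $\vartheta\in\mathbb R^4$ be a function of $W$. If $E\{U_{ijkl}(\vartheta)\mid W\}=0$ for all orderings $ijkl$ of the four subjects, then $\vartheta$ is a multiple of $\theta$. Both statements hold for arbitrary positive $\mathcal F$-measurable probabilities $\pi_i$.

**Lemma 3.** Let $\beta=\beta_0$ and $g=F_{123}-F_{213}-F_{312}+F_{321}$. Then

$$E\{(H_4-H_{45})(C)\mid\mathcal F\}=\pi_1\pi_2\pi_3\,g(c)\,\pi_4(1-\pi_5),$$

and the same formula holds for $H_5-H_{45}$ with $\pi_4$ and $\pi_5$ interchanged. Consequently

$$E\{V_{12345}(\beta_0,\gamma)\mid W\}=\kappa(W)\big(e^{\gamma^{\rm T}z_5+\gamma_0^{\rm T}z_4}-e^{\gamma^{\rm T}z_4+\gamma_0^{\rm T}z_5}\big), \tag{9}$$

where $\kappa$ does not depend on $\gamma$, and $\kappa(W)>0$ whenever $\theta_1<\theta_2\le\theta_3$.

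Up to a weight, $H_4-H_{45}$ therefore has the same mean as the unobservable indicator that subject 4 is uncured and subject 5 is cured.

We use the following conditions, in which $a^{\otimes2}=aa^{\rm T}$.

$(C_0)$: $\Theta$ is compact and convex, $\psi_0$ is an interior point, and $Ee^{t\|W\|}<\infty$ for all $t$.

$(C_1)$: $E\sum_B\sum_{i,j\in B}(x_i-x_j)^{\otimes2}$ is positive definite. Here $B$ runs over the sets of four subjects in which no three of the $\theta_i$ coincide.

$(C_2)$: $E\sum_{\{i,j\}}(z_i-z_j)^{\otimes2}$ is positive definite. Here the sum runs over the pairs for which the other subjects include three with $\theta_a<\theta_b\le\theta_d$.

These conditions are mild. Suppose the covariates are independent and identically distributed within strata, $x_i$ and $z_i$ each have nonsingular covariance, and $\beta_0\ne0$. Then $(C_1)$ holds for $m\ge4$: consider quadruples with two subjects on each side of a cut point of $\beta_0^{\rm T}x$. Condition $(C_2)$ holds for $m\ge5$, because the triple is independent of the pair. Discrete covariates are allowed.

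Let $\mathcal A=\{j:\psi_{0j}\ne0\}$. The conditions on the penalty are as follows.

$(P_1)$: $P_n(\psi_0)=o_p(1)$.

$(P_2)$: For $j\in\mathcal A$, $p_{nj}$ is differentiable on a fixed neighbourhood of $|\psi_{0j}|$, and $\sup|p'_{nj}|=o_p(n^{-1/2})$ there.

$(P_3)$: For $j\notin\mathcal A$ and every $K>0$, $\inf_{0<t\le K/\sqrt n}\sqrt n\,p_{nj}(t)/t\to\infty$ in probability.

SCAD satisfies all three if $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. The zero penalty satisfies the first two, so Theorem 1 applies to $\tilde\psi$. It follows that the adaptive LASSO, $p_{nj}(t)=\lambda_nt/(|\tilde\psi_j|+n^{-1})$, satisfies all three if $\sqrt n\lambda_n\to0$ and $n\lambda_n\to\infty$.

**Theorem 1.** Assume scheme (R) and conditions $(C_0)$, $(P_1)$ and $(P_2)$.

a. If $m\ge4$ and $(C_1)$ holds, the estimator based on the $U$'s satisfies $\|\hat\beta-\beta_0\|=O_p(n^{-1/2})$. No incidence model is needed: the $\pi_i$ may be arbitrary and positive, with $(\pi_1,\dots,\pi_m)$ taking the place of $\alpha$ in Section 2.

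b. If $m\ge5$ and $(C_1)$ and $(C_2)$ hold, then $\|\hat\psi-\psi_0\|=O_p(n^{-1/2})$.

**Proof of Theorem 1.** We prove part b. Part a follows by omitting $V$ and $\gamma$.

By (6), the pairs $(W_s,\rho_s)$ are independent and identically distributed, whatever the time scales are. Let $\mathcal H$ be the real Hilbert space of complex vector functions of $v$ that are square integrable under the standard normal law. Define

$$M_n(\psi)=n^{-1}\sum_s\rho_s(\psi)e^{\mathrm iv^{\rm T}W_s}\in\mathcal H,\qquad M=EM_n.$$

Then $Q_n=\|M_n\|^2$. By uniqueness of Fourier transforms, an integrable $f$ satisfies $E(fe^{\mathrm iv^{\rm T}W})=0$ in $\mathcal H$ if and only if $E(f\mid W)=0$ almost surely.

Lemmas 2 and 3 give $M(\psi_0)=0$. Conversely, suppose that $M(\psi)=0$. By Lemma 2, $(\beta-\beta_0)^{\rm T}x_i$ is constant on every set $B$ in $(C_1)$, so $\beta=\beta_0$. Then (9) and $(C_2)$ give $\gamma=\gamma_0$.

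The derivative $\dot M_0=\dot M(\psi_0)$ is injective for the same reasons. Suppose that $\dot M_0(h_\beta,h_\gamma)=0$. Since $U$ is linear in $\vartheta$, Lemma 2 applies to $\vartheta_i=\theta_ih_\beta^{\rm T}x_i$, and $(C_1)$ gives $h_\beta=0$. Differentiating (9) then gives $\kappa(W)h_\gamma^{\rm T}(z_5-z_4)=0$ for every quintuple, so $h_\gamma=0$.

Under $(C_0)$, $\rho_s$ and its first two derivatives are dominated on $\Theta$ by a square integrable function of $W_s$. The law of large numbers in $\mathcal H$ and a second moment calculation give

$$\sup_\Theta\big(\|M_n-M\|+\|\dot M_n-\dot M\|\big)=o_p(1),\qquad \|M_n(\psi_0)\|=O_p(n^{-1/2}). \tag{A.1}$$

Since $Q_n(\hat\psi)\le Q_n(\psi_0)+P_n(\psi_0)=o_p(1)$ and $\psi_0$ is the only zero of the continuous function $M$, the estimator is consistent. Hence, with $d_n=\|\hat\psi-\psi_0\|$,

$$M_n(\hat\psi)=M_n(\psi_0)+\dot M_0(\hat\psi-\psi_0)+o_p(d_n). \tag{A.2}$$

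By injectivity, $\|M_n(\hat\psi)\|\ge\{\delta-o_p(1)\}d_n-O_p(n^{-1/2})$ for some $\delta>0$. On the other hand, minimality, $(P_2)$ and nonnegativity of the penalties give

$$\|M_n(\hat\psi)\|^2\le O_p(n^{-1})+o_p(n^{-1/2})\,d_n.$$

The two bounds imply $d_n=O_p(n^{-1/2})$. ∎

Let $\dot\rho_s$ be the Jacobian of $\rho_s$ at $\psi_0$, and define

$$\Gamma=E\{k(W_1,W_2)\dot\rho_1^{\rm T}\dot\rho_2\},\qquad \xi_1=E\{k(W_1,W_2)\dot\rho_2^{\rm T}\mid W_1\}\,\rho_1(\psi_0),\qquad \Omega=\operatorname{var}(\xi_1).$$

**Theorem 2.** In either case of Theorem 1, assume also $(P_3)$. Then the following hold.

a. Sparsity: $P(\{j:\hat\psi_j\ne0\}=\mathcal A)\to1$.

b. Asymptotic normality: $\sqrt n(\hat\psi_{\mathcal A}-\psi_{0\mathcal A})\to_dN(0,\Gamma_{\mathcal{AA}}^{-1}\Omega_{\mathcal{AA}}\Gamma_{\mathcal{AA}}^{-1})$. This is also the limit law of the minimizer of $Q_n$ when $\mathcal A$ is known.

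**Proof of Theorem 2.** Let $\psi^\circ$ be $\hat\psi$ with its coordinates outside $\mathcal A$ set to zero. With probability tending to one, $\psi^\circ\in\Theta$. By Theorem 1 and (A.1), $M_n$ is $O_p(n^{-1/2})$ at both points and has Lipschitz constant $O_p(1)$. Therefore

$$Q_n(\psi^\circ)-Q_n(\hat\psi)\le O_p(n^{-1/2})\sum_{j\notin\mathcal A}|\hat\psi_j|. \tag{B.1}$$

By $(P_3)$, with probability tending to one, the saving $P_n(\hat\psi)-P_n(\psi^\circ)$ exceeds (B.1) unless $\hat\psi=\psi^\circ$. Together with consistency, this proves part a.

By $(P_2)$, the first order condition for $j\in\mathcal A$ is $\langle\partial_jM_n(\hat\psi),M_n(\hat\psi)\rangle=o_p(n^{-1/2})$. The Gram matrix of $\dot M_0$ is $\Gamma$, which is therefore positive definite. The inner products of the columns of $\dot M_0$ with $M_n(\psi_0)$ form the vector $n^{-1}\sum_s\xi_s$. Inserting (A.2) gives

$$\sqrt n(\hat\psi_{\mathcal A}-\psi_{0\mathcal A})=-\Gamma_{\mathcal{AA}}^{-1}\,n^{-1/2}\sum_s\xi_{s\mathcal A}+o_p(1). \tag{B.2}$$

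The same derivation applies to the unpenalized minimizer in the true submodel. The central limit theorem completes the proof. ∎

Ordinary random censoring is also covered, provided that it is unrelated to the stratum and the covariates.

**Corollary 1.** Suppose the strata are identically distributed and $C_i\equiv t^*$ is a fixed horizon. Suppose subjects are also censored at times $D_{si}$ that are independent, identically distributed and independent of everything else. Let their cumulative hazard $A$ be unknown and continuous, with $A(t^*)<\infty$. Let $\hat A$ be its Nelson–Aalen estimator, and replace each $I_\sigma(t^*)$ by

$$I_\sigma(t^*)\prod_{i\in\sigma}\mathbb I(T_i\le D_i)\,e^{\hat A(T_i)}.$$

Then Theorems 1 and 2 remain valid, with a modified $\Omega$. The times $D_{si}$ need not be recorded after failure.

We now show that these results cannot be extended to smaller strata or to general censoring. Call two parameter values *indistinguishable* if, for every $\epsilon>0$, the nuisance quantities can be specified under each value so that the two laws of the entire infinite sequence of observed strata are within $\epsilon$ in total variation. No estimator can then be consistent throughout the model. If the two values have different zero patterns, no selection rule can be consistent either.

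In the *two-arm design*, the $x_i=z_i$ are independent Bernoulli$(1/2)$ variables. If $\beta_0\neq0$, this design satisfies $(C_1)$ for $m\ge4$ and $(C_2)$ for $m\ge5$.

**Theorem 3.** Consider the two-arm design.

a. Let $m\le3$ and let $e^{\beta_0}$ be irrational. Under scheme (R), even with a common limit in each stratum, every $\psi$ near $\psi_0$ is indistinguishable from $\psi_0$.

b. Let $m=4$, let $e^{\beta_0}$ be irrational and let $\gamma_0\ne0$. Under the same scheme, $(\beta_0,\gamma)$ is indistinguishable from $\psi_0$ for every $\gamma$ near $\gamma_0$.

c. Let $m$ be arbitrary and let $\psi_0\ne0$. Under scheme (U), every $\psi$ near $\psi_0$ is indistinguishable from $\psi_0$. This holds even if all strata share one known intercept and, given the stratum effects, the censoring times are independent and identically distributed within each arm.

Part c, with $\beta_0=0$ or $\gamma_0=0$, rules out consistent selection in either component. Without a cure fraction, the stratified partial likelihood remains consistent under the censoring in part c. The failure is therefore caused by the cure fraction.

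The proof first reduces the data to ranks. Under (R) with a common limit, the *pattern* of a stratum is the ordered list of subjects who fail. Under (U), it is the order in which all subjects exit, with each exit marked as a failure or a censoring.

**Lemma 4.** Assume either scheme (R) with a common limit, or scheme (U) with almost surely distinct $c_i$. Suppose that two parameter values, each with some law of $(W,\alpha,c_1,\dots,c_m)$, give the same joint law of $W$ and the pattern. Then they are indistinguishable.

**Proof of Theorem 3.** Fix the arm sizes $(m_0,m_1)$ of a stratum. Subjects in the same arm will be exchangeable, so we may replace each subject in the pattern by its arm. Let $P_\psi(\nu)$ be the vector of probabilities of these reduced patterns at a nuisance value $\nu$. It is continuous in $\psi$.

*Reduction to linear algebra.* Suppose that a subspace $\mathcal V$ contains $P_\psi(\nu)$ for all $\nu$ and all $\psi$ under consideration, and that the vectors $P_{\psi_0}(\nu)$ span $\mathcal V$. Choose a basis $P_{\psi_0}(\nu_1),\dots,P_{\psi_0}(\nu_d)$. For $\psi$ near $\psi_0$, the vectors $P_\psi(\nu_l)$ are still a basis, so

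$$d^{-1}\sum_lP_{\psi_0}(\nu_l)=\sum_l\lambda_l(\psi)P_\psi(\nu_l). \tag{C.1}$$

The weights $\lambda_l(\psi)$ are positive by continuity. They sum to one because all the vectors are probability vectors. Thus two nuisance laws give the same pattern law. Doing this for each $(m_0,m_1)$, we can apply Lemma 4.

It remains to find the *relations*, meaning the vectors $r$ orthogonal to every $P_{\psi_0}(\nu)$. If there is no nonzero relation, we take $\mathcal V$ to be the whole space.

*Part a.* Take $\nu=(\alpha,c)$, and put $a=e^\alpha$, $b=e^{\beta_0}$ and $w=e^{\gamma_0}$. Consider a word $\sigma$ with $i$ zeros and $j$ ones. Up to a positive constant depending on $\sigma$, and a factor common to all words, its probability is

$$a^{i+j}F_\sigma(c)\,(1+ae^{-c})^{m_0-i}(1+awe^{-bc})^{m_1-j}. \tag{C.2}$$

We absorb the constants into $r$. Let $\ell$ be the shortest length of a word with $r_\sigma\ne0$. The coefficient of $a^\ell$ gives

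$$\sum_{|\sigma|=\ell}r_\sigma F_\sigma\equiv0. \tag{C.3}$$

Read $\sigma$ backwards as a lattice path from $(0,0)$. By (7), $F^*_\sigma$ is a multiple of the product of $R_{(k,l)}=(\zeta+k+lb)^{-1}$ over the points $(k,l)$ of the path. As $b$ is irrational, different points give different poles. Hence a path with a nonzero coefficient in (C.3) cannot be the only such path through some point.

Suppose that $m_1\le1$. Among the paths in (C.3) that step upward, the one that does so first, say at $k$, is alone in visiting $(k,1)$. So no such path occurs. The horizontal path cannot satisfy (C.3) by itself. The case $m_0\le1$ is symmetric. There is thus no relation when $\min(m_0,m_1)\le1$, which proves part a.

*Part b.* Only $(m_0,m_1)=(2,2)$ remains. The pole argument excludes $\ell\le2$.

For $\ell=3$ or $4$, it removes the paths through $(2,0)$ and $(0,2)$. Four paths remain, all through $(1,1)$. Up to a common factor, their transforms are the products of one of $R_{(1,0)},R_{(0,1)}$ with one of $R_{(2,1)},R_{(1,2)}$. After clearing denominators, these span the polynomials of degree at most two. So (C.3) has a one-dimensional solution space for each of $\ell=3$ and $\ell=4$.

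Suppose a relation has $\ell=3$. Write (C.3) as $\phi+\tilde\phi=0$, where $\phi$ collects the paths ending at $(2,1)$ and $\tilde\phi$ those ending at $(1,2)$. Two paths with the same end point are linearly independent, so $\phi\ne0$. Now $\phi^*$ is $R_{(0,0)}R_{(1,0)}R_{(0,1)}R_{(1,1)}R_{(2,1)}$ times a polynomial of degree at most one. Since $\tilde\phi^*$ has no pole at $-2-b$, that polynomial cancels $R_{(2,1)}$. Hence $\phi(c)\sim\delta c^3$ as $c\to0$, for some $\delta\ne0$. By (C.2), the coefficient of $a^4$ in the relation is

$$\phi(c)\,(we^{-bc}-e^{-c})+\sum_{|\sigma|=4}r_\sigma F_\sigma(c)=0.$$

The last sum is $O(c^4)$. This forces $w=1$, contrary to $\gamma_0\ne0$.

The only relation, up to scale, is therefore the one among words of length four. The probabilities of these words are proportional to $F_\sigma(c)$, with a common factor, so the relation holds for every $\gamma$. Taking $\mathcal V$ to be its orthogonal complement proves part b.

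*Part c.* Fix $\alpha$. Let $\nu$ be a pair of continuous censoring laws on the hazard scale, one for each arm. Pattern probabilities are multilinear in the individual censoring laws and symmetric within arms. By polarization, a relation remains valid when every subject has its own law. By continuity, it is then valid for any distinct fixed censoring times $c_1,\dots,c_m$. We prove by induction on $m$, for all arm sizes, that this forces $r=0$. The case $m=0$ is trivial.

On the hazard scale, subject $j$ has survival function $S_j(v)=1-\pi_j+\pi_je^{-\theta_jv}$ and hazard

$$h_j(v)=\theta_j\big/\{1+\exp(\theta_jv-\alpha-\gamma_0z_j)\}.$$

The hazards of the two arms are analytic, and they are not proportional. Indeed, proportionality forces $\beta_0=0$ on letting $v\to\infty$, and then forces $\gamma_0=0$. So they are linearly independent on every interval.

We show by a second induction, on $k$, that $r(\omega)$ depends only on the first $m-k$ letters of $\omega$. This is trivial for $k=0$. Assume it for $k-1$. Take a set $B$ of $k$ subjects and some $i\in B$. Censor the subjects outside $B$ before a time $t_0$, censor $i$ at $t\in(t_0,t_0+1)$, and censor the rest of $B$ after $t_0+1$.

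If a member of $B$ fails before $t_0$, then $m-k+1$ exits have occurred by $t_0$, and the value of $r$ does not depend on $t$. Otherwise the first $m-k$ letters form the pattern $\omega'$ of the subjects outside $B$, which is independent of $B$. The next letter is then either a failure $\mathrm f_j$ with $j\in B$ or the censoring $\mathrm c_i$. Write $\bar r(\cdot)=E\,r(\omega'\,\cdot)$ and $S_B=\prod_{j\in B}S_j$. The relation reads

$$0=\text{const}+\sum_{j\in B}\bar r(\mathrm f_j)\int_{t_0}^tS_Bh_j\,dv+\bar r(\mathrm c_i)S_B(t).$$

Differentiating in $t$ gives

$$\sum_{j\in B}h_j(t)\{\bar r(\mathrm f_j)-\bar r(\mathrm c_i)\}=0.$$

By linear independence, $\bar r(\mathrm f_j)=\bar r(\mathrm c_i)$ for all $i,j\in B$. This holds for all distinct censoring times outside $B$. The induction hypothesis for $m-k$ subjects then gives $r(\omega'\mathrm f_j)=r(\omega'\mathrm c_i)$ for every $\omega'$. So $r$ does not depend on letter $m-k+1$ either.

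At $k=m$ we find that $r$ is constant. Its expectation is zero, so $r=0$. ∎

The same stratum sizes are needed for selection alone.

**Corollary 2.** There is a design with two covariates that satisfies $(C_1)$ for $m\ge4$ and $(C_2)$ for $m\ge5$, and for which the following holds under scheme (R). No rule selects the latency variables consistently throughout the model if $m\le3$. No rule selects the incidence variables consistently if $m\le4$.

**Proof of Corollary 2.** Let $x_i=z_i$ be a Bernoulli$(1/2)$ arm indicator times a vector that equals $(1,0)$ or $(1,1)$, chosen at random for each stratum. Both conditions hold if $\beta_1\neq0$ and $\beta_1+\beta_2\ne0$. Take $e^{\beta_1}$ irrational, $\gamma_1\ne0$ and $\beta_2=\gamma_2=0$.

Changing $\beta_2$ or $\gamma_2$ affects only strata of the second kind. These form a two-arm design with coefficients $\beta_1+\beta_2$ and $\gamma_1+\gamma_2$. By (C.1) and Lemma 4, a small change in $\gamma_2$ is indistinguishable from no change if $m\le4$. The same is true of $\beta_2$ if $m\le3$. ∎

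## 4. An Exact Two-Arm Example

Suppose every stratum has two controls, coded 0, two treated subjects, coded 1, and a common follow-up limit. Let $n_\sigma$ count the strata in which all four subjects fail, with the arms in the order $\sigma$. Summing (2) over the labellings that alternate between the arms, and solving for the hazard ratio, gives

$$e^{\hat\beta}=\frac{2n_{1001}-n_{0101}-n_{1010}}{n_{0101}+n_{1010}-2n_{0110}}. \tag{10}$$

To see the cancellation, take $e^{\beta_0}=2$. Put $y=1-e^{-c}$, and let $\Pi$ be the product of the four $\pi_i$. On the scale $u=1-e^{-v}$, an uncured control is uniform and an uncured treated subject has density $2(1-u)$. By the moments of uniform order statistics, the order with treated subjects in positions $i<j$ has probability

$$\Pi y^4\{30-6(i+j)y+i(j+1)y^2\}/45.$$

**Table 1:** Probabilities of the orders used in (10), in units of $\Pi y^4/45$

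| Order | Probability |
|---|---|
| 0101 | $30-36y+10y^2$ |
| 1010 | $30-24y+4y^2$ |
| 1001 | $30-30y+5y^2$ |
| 0110 | $30-30y+8y^2$ |

In these units, the numerator and denominator of (10) have means $-4y^2$ and $-2y^2$. Their ratio is 2 for any cure probabilities and any length of follow-up, and hence for any mixture of them.

The precision is low. For fixed $\Pi$ and $y$, the delta method gives $\sqrt n(\hat\beta-\beta_0)$ the asymptotic variance

$$45\,(1140-1140y+274y^2)\big/(16\,\Pi y^8).$$

This is about $771/\Pi$ as $y\to1$, and it grows rapidly as follow-up shortens. Strata of the minimal size are therefore useful only in very large data sets.

## 5. Discussion

With known cure status, pairs suffice to remove stratum effects from both components of the model. With hidden cure status and recorded follow-up limits, the corresponding sizes are four for the latency and five for the incidence. Under general unrecorded censoring there is no such size. This gives a concrete reason to record each subject's potential end of follow-up, even after the subject has failed.

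The thresholds are the smallest sizes that work for all nondegenerate designs. Richer covariates may allow smaller strata. For example, summing (8) around the six orders of three subjects gives $\sum_\sigma\operatorname{sgn}(\sigma)\theta_{\sigma_2}F_\sigma=0$. This equation is informative when the three hazards differ, but it is empty in a two-arm design.

A nonzero latency effect cannot be dispensed with in general. If $\beta_0=0$ in a two-arm design, both incidence probabilities can be multiplied by a constant near one, and the latency distribution divided by it during follow-up. This leaves the data unchanged and alters any odds ratio other than one.

Our results concern fixed dimension and global minimizers of (5), which need not be convex. We make no claim of efficiency. Finding the best weighting of the equations, and the gain in precision from larger strata, are natural next problems.

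## 6. Supplementary Material

**Proof of Lemma 1.** Suppose that $\sigma_l,\dots,\sigma_k$ have not yet failed. The wait until the next failure is exponential with rate $\theta_{\sigma_l\cdots\sigma_k}$. Independently of the wait, $\sigma_l$ fails next with probability $\theta_{\sigma_l}/\theta_{\sigma_l\cdots\sigma_k}$. This step contributes $\theta_{\sigma_l}R_{\sigma_l\cdots\sigma_k}$ to the transform. Integrating the density contributes $R_\emptyset$. This proves (7).

The transforms for $\upsilon\,ij\,\omega$ and $\upsilon\,ji\,\omega$ differ only in one factor, which is $R_{j\omega}$ for the first and $R_{i\omega}$ for the second. Hence

$$(\zeta+\theta_j+\theta_\omega)F^*_\sigma=(\zeta+\theta_i+\theta_\omega)F^*_\tau.$$

Since $F_\sigma(0)=F_\tau(0)=0$, this is (8). ∎

The next two proofs use the following fact. A product of factors $R_A$ is the transform of a convolution of exponential functions. This convolution is positive on $(0,\infty)$, and at each point it is strictly decreasing in each rate $\theta_A$.

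**Proof of Lemma 2.** By (6), $E\{U_{1234}(\vartheta)\mid\mathcal F\}=\pi_1\pi_2\pi_3\pi_4\,f(c)$. By (7),

$$f^*=\theta_1\theta_2\theta_3\theta_4R_\emptyset R_{34}R_{1234}\big\{(\vartheta_2R_{234}-\vartheta_1R_{134})(R_4-R_3)+(R_{234}-R_{134})(\vartheta_3R_4-\vartheta_4R_3)\big\}.$$

The four differences in braces are

$$\begin{aligned}
R_4-R_3&=(\theta_3-\theta_4)R_3R_4,\\
R_{234}-R_{134}&=(\theta_1-\theta_2)R_{134}R_{234},\\
\vartheta_2R_{234}-\vartheta_1R_{134}&=R_{134}R_{234}\{(\vartheta_2-\vartheta_1)/R_{34}+\theta_1\vartheta_2-\theta_2\vartheta_1\},\\
\vartheta_3R_4-\vartheta_4R_3&=R_3R_4\{(\vartheta_3-\vartheta_4)/R_{34}+\theta_3\vartheta_4-\theta_4\vartheta_3\}.
\end{aligned}$$

Therefore

$$f^*=\theta_1\theta_2\theta_3\theta_4\,R_\emptyset R_3R_4R_{134}R_{234}R_{1234}\,(L+KR_{34}),$$

where

$$\begin{aligned}
L&=(\theta_1-\theta_2)(\vartheta_3-\vartheta_4)-(\theta_3-\theta_4)(\vartheta_1-\vartheta_2),\\
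K&=(\theta_3-\theta_4)(\theta_1\vartheta_2-\theta_2\vartheta_1)+(\theta_1-\theta_2)(\theta_3\vartheta_4-\theta_4\vartheta_3).
\end{aligned}$$

Both vanish at $\vartheta=\theta$, which proves the first statement.

Interchanging the pairs $(1,2)$ and $(3,4)$ preserves $K$ and reverses the sign of $L$. By positivity of the convolutions,

$$E(U_{1234}\mid W)=a_1L+a_2K,\qquad E(U_{3412}\mid W)=-a_3L+a_4K,$$

with all $a_l>0$. If both expectations vanish, then $L=K=0$.

No three hazards coincide, so we can label the subjects so that ties occur only within $\{1,4\}$ or within $\{2,3\}$. Then $L=0$ gives $\vartheta=\lambda\theta+(a,a,b,b)$ for some $\lambda$, $a$ and $b$. Substituting this into $K$ gives $K=(\theta_1-\theta_2)(\theta_3-\theta_4)(a+b)$. Hence

$$\vartheta=\lambda\theta+a(1,1,-1,-1).$$

The same argument for the pairs $(1,3)$ and $(2,4)$ gives $\vartheta=\lambda'\theta+a'(1,-1,1,-1)$. Summing coordinates shows that $\lambda=\lambda'$, and then $a=a'=0$. ∎

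**Proof of Lemma 3.** Applying (8) to the pairs $(123,213)$ and $(312,321)$ gives

$$g'=\theta_3(F_{213}-F_{123})+\theta_1(F_{213}-F_{321})+\theta_2(F_{312}-F_{123}).$$

Applying (8) along $123\to213$, along $213\to231\to321$ and along $123\to132\to312$ gives

$$\begin{aligned}
F'_{213}-F'_{123}&=(\theta_2+\theta_3)F_{123}-(\theta_1+\theta_3)F_{213},\\
F'_{213}-F'_{321}&=(\theta_1+\theta_2)F_{321}-\theta_3(F_{213}+F_{231}),\\
F'_{123}-F'_{312}&=(\theta_1+\theta_2)F_{312}-\theta_3(F_{123}+F_{132}).
\end{aligned}$$

Substituting these into the derivative of $g'$ shows that $g''$ is $J_2$ with each $I_\sigma$ replaced by $F_\sigma$. By (6), the conditional means of $J_0$, $J_1$ and $J_2$ are thus $\pi_1\pi_2\pi_3$ times $g$, $g'$ and $g''$, evaluated at $\Lambda(t)$. Also $g(0)=g'(0)=0$.

Now let $J$ and $\tilde J$ be linear combinations of order indicators that do not involve subject $j$. Suppose their conditional means are $f\{\Lambda(t)\}$ and $f'\{\Lambda(t)\}$, with $f(0)=0$. By conditional independence,

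$$E\{\mathcal K_j(J,\tilde J)(t)\mid\mathcal F\}=\pi_j\int_0^{\Lambda(t)}\big\{(1-e^{-\theta_jv})+e^{-\theta_jv}\big\}f'(v)\,dv=\pi_jf\{\Lambda(t)\}.$$

So $H_j$ has mean $\pi_1\pi_2\pi_3\pi_j\,g$, and $\mathcal K_4(J_1,J_2)$ has mean $\pi_1\pi_2\pi_3\pi_4\,g'$. A further application shows that $H_{45}$ has mean $\pi_1\cdots\pi_5\,g$. This proves the first two formulas.

For $j=4,5$ we have $\pi_j=e^{\alpha+\gamma_0^{\rm T}z_j}(1-\pi_j)$. Hence (9) holds with

$$\kappa(W)=E\{\pi_1\pi_2\pi_3\,g(c)\,e^\alpha(1-\pi_4)(1-\pi_5)\mid W\}.$$

Finally, (7) gives

$$g^*=\theta_1\theta_2\theta_3(\theta_2-\theta_1)\,R_\emptyset R_{123}\,(R_1R_2R_{12}-R_3R_{13}R_{23}).$$

If $\theta_1<\theta_2\le\theta_3$, then the rates $\theta_1$, $\theta_2$ and $\theta_1+\theta_2$ are respectively smaller than $\theta_3$, $\theta_1+\theta_3$ and $\theta_2+\theta_3$. Hence $g>0$ on $(0,\infty)$, and so $\kappa(W)>0$. ∎

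**Proof of Corollary 1.** With $A$ in place of $\hat A$, the weights are bounded and have conditional mean one. So $M$ and $\dot M_0$ are unchanged.

Let $N^{\rm c}_{si}$ be the counting process of an observed censoring, let $Y_{si}$ be the at-risk process, and put $y(t)=\sum_iEY_{si}(t)$. Then $y(t^*)>0$. The processes $N^{\rm c}_{si}-\int Y_{si}\,dA$ are orthogonal martingales in the filtration that reveals all failure times at time zero. Lenglart's inequality and the martingale central limit theorem (Andersen *and others*, 1993, Section II.5) give, uniformly on $[0,t^*]$,

$$\sqrt n(\hat A-A)=n^{-1/2}\sum_sa_s+o_p(1),\qquad a_s(t)=\sum_i\int_0^t\frac{dN^{\rm c}_{si}-Y_{si}\,dA}{y}.$$

They also show that this sequence is asymptotically tight in the supremum norm. In particular $\hat A$ is uniformly consistent, so the uniform convergence in (A.1) persists.

Expanding the exponential weights gives

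$$M_n(\psi_0;\hat A)=M_n(\psi_0;A)+\mathcal L_n(\hat A-A)+O_p(n^{-1}).$$

Here $\mathcal L_n$ is an average of independent, identically distributed linear maps with integrable operator norm. It converges to its mean $\mathcal L$ at each fixed function, and hence uniformly on compact sets. By tightness,

$$\sqrt n\,\mathcal L_n(\hat A-A)=n^{-1/2}\sum_s\mathcal L(a_s)+o_p(1).$$

The terms $\mathcal L(a_s)$ are bounded and have mean zero. So $M_n(\psi_0;\hat A)$ is again an average of independent, centred, square integrable terms, up to $o_p(n^{-1/2})$. The proofs of Theorems 1 and 2 now apply, with $\xi_s$ computed from these terms. ∎

**Proof of Lemma 4.** We use Lemma 2.4 of Gravin *and others* (2023). It states that for every integer $N$ and every $\epsilon>0$ there are random positive integers $Z_1<\dots<Z_N$ such that any two subsequences of equal length have laws within $\epsilon$ in total variation.

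Generate a stratum on the hazard scale. Its data consist of $W$, the pattern, and at most $m+1$ recorded times $v_1<\dots<v_k$. These times are almost surely distinct, and their number $k$ is determined by the pattern. Fix $\epsilon<1$. Choose $\delta$ and $N$ so that, under both specifications, the times lie in distinct cells $((j-1)\delta,j\delta]$ with $j\le N$, with probability at least $1-\epsilon$.

Independently of the stratum, draw $Z_1,\dots,Z_N$ as above and independent uniform variables $u_1,\dots,u_N$ on $[0,1/2]$. Put $h=\epsilon/(2m+2)$. Let $\Lambda$ rise linearly by $\delta$ on each interval $[Z_j+u_j,Z_j+u_j+h]$. Let it be constant elsewhere up to $Z_N+1$, and have slope one afterwards.

The map $\varphi(v)=\inf\{t:\Lambda(t)\ge v\}$ is strictly increasing, and $\Lambda\{\varphi(v)\}=v$. Applying $\varphi$ to all failure and censoring times therefore gives a stratum from model (1), with baseline $\Lambda$, the same $c_i$ and the same pattern.

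If $v_l$ lies in cell $j_l$, then $\varphi(v_l)$ equals $Z_{j_l}+u_{j_l}$ plus a shift of at most $h$. Such a shift changes the law of $u_{j_l}$ by at most $2h$ in total variation. Condition on hazard-scale data whose times lie in distinct cells. The law of $\{\varphi(v_l)\}_{l\le k}$ is then within $2(m+1)h+\epsilon=2\epsilon$ of the law of $(Z_l+u_l)_{l\le k}$, which depends only on $k$.

The two specifications give the same law of $W$ and the pattern. Their data laws are thus both within $3\epsilon$ of one and the same law, and so within $6\epsilon$ of each other. Use this construction independently in stratum $s$, with $\epsilon2^{-s}/6$ in place of $\epsilon$. Summing over $s$ completes the proof. ∎

## References

ANDERSEN, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *Journal of the Royal Statistical Society, Series B* **32**, 283–301.

ANDERSEN, P. K., BORGAN, Ø., GILL, R. D. AND KEIDING, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

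BIERENS, H. J. (1982). Consistent model specification tests. *Journal of Econometrics* **20**, 105–134.

BONHOMME, S. (2012). Functional differencing. *Econometrica* **80**, 1337–1385.

CHAMBERLAIN, G. (2010). Binary response models for panel data: identification and information. *Econometrica* **78**, 159–168.

DOMÍNGUEZ, M. A. AND LOBATO, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* **72**, 1601–1615.

FAN, J. AND LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

FANG, H.-B., LI, G. AND SUN, J. (2005). Maximum likelihood estimation in a semiparametric logistic/proportional-hazards mixture model. *Scandinavian Journal of Statistics* **32**, 59–75.

GRAVIN, N., SUN, E. AND TANG, Z. G. (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. *IEEE Symposium on Foundations of Computer Science*. Lemma numbering as in arXiv:2204.01418.

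HANIN, L. AND HUANG, L.-S. (2014). Identifiability of cure models revisited. *Journal of Multivariate Analysis* **130**, 261–274.

HOLT, J. D. AND PRENTICE, R. L. (1974). Survival analyses in twin studies and matched pair experiments. *Biometrika* **61**, 17–30.

HONORÉ, B. E. AND WEIDNER, M. (2021). Moment conditions for dynamic panel logit models with fixed effects. arXiv:2005.05942.

KUK, A. Y. C. AND CHEN, C.-H. (1992). A mixture model combining logistic regression with proportional hazards regression. *Biometrika* **79**, 531–541.

LI, C.-S., TAYLOR, J. M. G. AND SY, J. P. (2001). Identifiability of cure models. *Statistics and Probability Letters* **54**, 389–395.

LIU, X., PENG, Y., TU, D. AND LIANG, H. (2012). Variable selection in semiparametric cure models based on penalized likelihood, with application to breast cancer clinical trials. *Statistics in Medicine* **31**, 2882–2891.

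LU, W. (2008). Maximum likelihood estimation in the proportional hazards cure model. *Annals of the Institute of Statistical Mathematics* **60**, 545–574.

NEYMAN, J. AND SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

PENG, Y. AND DEAR, K. B. G. (2000). A nonparametric mixture model for cure rate estimation. *Biometrics* **56**, 237–243.

PENG, Y. AND TAYLOR, J. M. G. (2011). Mixture cure model with random effects for the analysis of a multi-center tonsil cancer study. *Statistics in Medicine* **30**, 211–223.

PENG, Y., TAYLOR, J. M. G. AND YU, B. (2007). A marginal regression model for multivariate failure time data with a surviving fraction. *Lifetime Data Analysis* **13**, 351–369.

RASCH, G. (1960). *Probabilistic Models for Some Intelligence and Attainment Tests*. Danish Institute for Educational Research.

RIDDER, G. AND TUNALI, İ. (1999). Stratified partial likelihood estimation. *Journal of Econometrics* **92**, 193–232.

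SY, J. P. AND TAYLOR, J. M. G. (2000). Estimation in a Cox proportional hazards cure model. *Biometrics* **56**, 227–236.

ZHU, Z. AND SHAO, Y. (n.d.). On consistent variable selection in semiparametric mixture cure models. Manuscript.

ZOU, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.
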